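\documentclass[aps,pra,amsmath,amssymb]{revtex4}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\lmin}{\lambda_{\rm min}}
\newcommand{\smin}{\sigma_{\rm min}}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\epsilon}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\head}[1]{\vskip 0.2cm\noindent{\bf #1}}
\begin{document}

\title{The Largest Minimum Eigenvalue among Superpositions of Complex Random Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum eigenvalue of the reduced density matrix of a complex random state of two
$N$-level systems has mean $1/N^3$. We ask for the largest value $\Lambda$ that it takes
among all superpositions of $n+1$ independent states of this kind. For fixed $n\ge1$ and
$N\to\infty$ we prove that $N^3\Lambda-n\ln(nN\ln N)$ has the limiting Gumbel distribution
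$\exp(-C_ne^{-y})$, and we find every constant: $C_1=1$, $C_2=(14+3\pi)/48$, and so on.
In the whole range $1\le n=o(N^2)$ we prove that $N^3\Lambda\sim n\ln(N/\sqrt n)$ in
probability. Both results use an exact formula, valid for every $N$, for the joint
distribution of the smallest singular values of two correlated complex Gaussian matrices.
\end{abstract}

\maketitle

\section{Introduction}

A pure state of two $N$-level systems is specified by the $N\times N$ matrix $X$ of its
coefficients in a product basis, and its entanglement by the spectrum of the reduced density
matrix $XX^\dg/\Tr XX^\dg$. The minimum eigenvalue $\lmin\in[0,1/N]$ has an operational
meaning: $N\lmin$ is the best probability with which local operations and classical
communication turn the state into a maximally entangled one~\cite{LP}. For a complex random
state, Majumdar, Bohigas and Lakshminarayan~\cite{MBL} found
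\begin{equation}
\Prob[\lmin\ge x]=(1-Nx)^{N^2-1},\qquad 0\le x\le 1/N,
\label{mbl}
\end{equation}
so that $\av{\lmin}=1/N^3$. Their result has since been extended to unequal dimensions,
to other symmetry classes and to the other ordered eigenvalues~\cite{later}. These works
concern one state at a time.

Suppose instead that $n+1$ independent complex random states are given, and that we may
choose any superposition of them. Equivalently, we may choose any state in a uniformly
distributed subspace ${\cal H}\subset\mathbb C^N\otimes\mathbb C^N$ of dimension $n+1$.
How large is
\begin{equation}
\Lambda=\max_{\psi\in{\cal H},\ \|\psi\|=1}\lmin(\psi)\ ?
\end{equation}
Equation (\ref{mbl}) is the case $n=0$. For $n\ge1$ we obtain the following answers.

\vskip 0.2cm
$\bullet$ {\bf Theorem 1 (a fixed number of states):} For fixed $n\ge1$ and real $y$,
\begin{equation}
\lim_{N\to\infty}\Prob\left[N^3\Lambda\le n\ln(nN\ln N)+y\right]=\exp\left(-C_ne^{-y}\right),
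\qquad C_n=\binom{2n}{n}b_{2n}.
\label{gumbel}
\end{equation}
Here $b_p$ is the finite sum of positive terms
\begin{equation}
b_p=\sum_{I,J}\frac{\det\left[\frac1{i+j+1}\right]_{i\in I,j\in J}\,
\det\left[\frac12\Gamma\left(\frac{i+j+1}2\right)\right]_{i\in I,j\in J}}
{\prod_{i\in I}(i!)^2\prod_{j\in J}(j!)^2},
\label{bp}
\end{equation}
taken over sets $I,J$ of nonnegative integers with $|I|=|J|$ and
$|I|+\sum_{i\in I}i+\sum_{j\in J}j=p$. In particular
\begin{equation}
C_1=1,\qquad C_2=\frac{14+3\pi}{48},\qquad C_3=\frac{52+15\pi}{720}.
\label{values}
\end{equation}

$\bullet$ {\bf Theorem 2 (a growing number of states):} Let $n=n(N)\ge1$ satisfy
$n/N^2\to0$, and put $L=\ln(N/\sqrt n)$. With probability tending to one,
\begin{equation}
n\,(L-\ln L)\le N^3\Lambda\le n\,(L+2\ln L).
\end{equation}

Call an $N\times N$ matrix {\it Ginibre} if its entries are independent complex Gaussians
with density $e^{-|g|^2}/\pi$, and write $\smin$ for the smallest singular value.
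Both theorems use the following identity.

\vskip 0.2cm
$\bullet$ {\bf Theorem 3 (two correlated states):} Let $X,G$ be independent Ginibre
matrices, $0\le\rho<1$ and $Y=\rho X+\sqrt{1-\rho^2}\,G$. For all $N$ and $x,x'\ge0$,
\begin{equation}
\Prob\left[\smin^2(X)>x,\ \smin^2(Y)>x'\right]
=\int_{U(N)}\exp\left[-x\,\Tr(1-\rho U)^{-1}-x'\,\Tr(1-\rho U^\dg)^{-1}\right]dU,
\label{two}
\end{equation}
where $dU$ is the normalized Haar measure.
\vskip 0.2cm

Entanglement in random subspaces is usually studied by concentration of measure, following
Hayden, Leung and Winter~\cite{HLW}. Applied to $\sqrt{\lmin}$, this gives
$\Lambda=O(n/N^2)$, which for fixed $n$ is too large by a factor of order $N/\ln N$.
Belinschi, Collins and Nechita~\cite{BCN} found the limiting set of spectra in a random
subspace when one subsystem has fixed dimension, a regime different from ours.
Cipolloni, Erd\H os and Schr\"oder~\cite{CES} proved asymptotic independence of the small
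singular values of $X-z$ at two well separated points $z$, and Shmalo~\cite{Shmalo} found
the exponential rate of the minimum of $\smin$ over the square submatrices of a tall
Gaussian matrix. For $n=1$ our problem amounts to maximizing $\smin$ along a matrix pencil,
a quantity used in Ref.~\cite{BHM} to bound the distance to a singular pencil. We know of
no earlier limit law for it, or for $\Lambda$ with any $n\ge1$. The left side of
Eq.~(\ref{two}) is known to be a Fredholm determinant of the extended Laguerre
kernel~\cite{TW}, but we have not seen the form (\ref{two}).

Section II rewrites $\Lambda$ as the maximum of a random field and collects general facts.
Sections III and IV prove Theorems 3 and 2. Section V derives the Gumbel law and Section VI
computes its constant. Section VII lists open questions, and four lemmas are proved in the
appendices.

\section{Superpositions of random states}

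We write $\av{\cdot}$ for expectation, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$
for the Hilbert--Schmidt norm. A quantity is $O_P(a_N)$ if its ratio to $a_N$ is bounded in
probability. Let $G_0,\ldots,G_n$ be independent Ginibre matrices. Their span is
distributed as ${\cal H}$. For a unit vector $z\in\mathbb C^{n+1}$ put
\begin{equation}
X(z)=\sum_{j=0}^nz_jG_j,\qquad F(z)=N\smin^2(X(z)).
\end{equation}
Each $X(z)$ is Ginibre. The $N^2\times(n+1)$ Gaussian matrix with columns $G_j$ has all its
singular values within $O_P(\sqrt n)$ of $N$, by the standard net argument~\cite{Ver}.
Thus $\|X(z)\|_2=N+O_P(\sqrt n)$ uniformly in $z$, and for $n=o(N^2)$
\begin{equation}
N^3\Lambda=\left[1+O_P(\sqrt n/N)\right]\max_zF(z).
\label{reduce}
\end{equation}

The field $F$ lives on $\mathbb{CP}^n$ and its law is invariant under $U(n+1)$. We use the
distance $\arccos|z^\dg z'|$ and the invariant probability measure $\omega$. A ball of radius
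$r\le\pi/2$ has measure $\sin^{2n}r$. In the coordinates $z=(\sqrt{1-|w|^2},w)$, the measure
$\omega$ is uniform on the unit ball of $\mathbb C^n$, whose volume is $\pi^n/n!$.
We call $o$ the point $w=0$.

\head{The shift:} For $G$ Ginibre let $W=GG^\dg$ have eigenvalues $\nu_1\le\cdots\le\nu_N$,
and put $\Xi=NW$, $\xi_i=N\nu_i$. The law of $\Xi$ is the restriction to positive matrices of
\begin{equation}
\mm(d\Xi)=Z_N^{-1}e^{-\Tr\Xi/N}d\Xi ,
\end{equation}
which we regard as an infinite measure on {\it all} Hermitian matrices. Translation by $u$
times the identity multiplies $\mm$ by $e^{-u}$. Hence $\mm[\xi_1>u]=e^{-u}$ for every real
$u$, and for $u\ge0$
\begin{equation}
\Prob[\xi_1>u]=e^{-u},\qquad
\mbox{$\Xi$ conditioned on $\xi_1>u$ has the law of $\Xi+u$.}
\label{shift}
\end{equation}
This is the substitution behind Eq.~(\ref{mbl}) and Edelman's exponential
law~\cite{MBL,Edelman}.

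\head{Determinantal formulas:} Let $L_a$ be the Laguerre polynomials, orthonormal for the
weight $e^{-\nu}$ on $[0,\infty)$. Andr\'eief's identity~\cite{Forrester} gives
\begin{equation}
\int\prod_if(\nu_i)\,d\mm=\det\left[\int_{\mathbb R}L_aL_b\,f\,e^{-\nu}d\nu\right]_{0\le a,b<N}
\label{andr}
\end{equation}
whenever the entries converge absolutely. Take first $f=1+g$ on $[0,\infty)$ and $f=0$
elsewhere, with $g\ge-1$ bounded. The bound $\det(1+A)\le e^{\Tr A}$ for Hermitian
$A\ge-1$, and the expansion to second order in $g$, give
\begin{equation}
\Big\langle\prod_i(1+g(\nu_i))\Big\rangle\le\exp\Big\langle\sum_ig(\nu_i)\Big\rangle,\qquad
{\rm Var}\sum_ig(\nu_i)\le\Big\langle\sum_ig(\nu_i)^2\Big\rangle .
\label{dpp}
\end{equation}
The same argument applies to the eigenangles of a Haar unitary matrix. Take next $f=1$ on
$[0,\infty)$ and expand in the values of $f$ on the negative axis. This shows that, on the
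part of $\mm$ where $\Xi$ has exactly $j$ negative eigenvalues $-y_1,\ldots,-y_j$, these
have the density
\begin{equation}
\frac1{j!}\det[K_N(y_a,y_b)]_{a,b\le j}\prod_{a\le j}e^{y_a/N},\qquad
K_N(y,y')=\frac1N\sum_{m<N}L_m(-y/N)L_m(-y'/N).
\label{neg}
\end{equation}
From $L_m(-y/N)=\sum_i\binom mi(y/N)^i/i!\le e^{2\sqrt y}$ and Hadamard's inequality we get
\begin{equation}
0\le\det[K_N(y_a,y_b)]\le\prod_ae^{4\sqrt{y_a}},\qquad
\lim_{N\to\infty}K_N(y,y')=K(y,y')=\sum_{i,j\ge0}\frac{y^i\,y'^j}{(i!)^2(j!)^2(i+j+1)}.
\label{kernel}
\end{equation}

\head{Counting small eigenvalues:} For $x>0$ let ${\cal N}_x=\sum_ix/(\nu_i+x)$. Gaussian
integration by parts gives $\av{\Tr W(W+x)^{-1}}=x\av{[\Tr(W+x)^{-1}]^2}$, that is,
$\av{{\cal N}_x^2}+x\av{{\cal N}_x}=Nx$. By Eq.~(\ref{dpp}),
${\rm Var}\,{\cal N}_x\le\av{{\cal N}_x}$. Also $1+x\le2\sqrt{Nx}$ when $1/N\le x\le N$.
It follows that
\begin{equation}
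\av{{\cal N}_x}\le\sqrt{Nx}\quad(x>0),\qquad
\av{{\cal N}_x}\ge\tfrac25\sqrt{Nx}\quad(1/N\le x\le N).
\label{count}
\end{equation}
Since $2^g\le1+g$ on $[0,1]$, Eq.~(\ref{dpp}) also gives
$\av{2^{{\cal N}_x}}\le e^{\sqrt{Nx}}$.

The last general fact, proved in Appendix A, says that a high peak is unlikely to be narrow.

\head{Lemma 1:} {\it Let $f\ge0$ be a function of the singular values of a matrix,
$1$-Lipschitz for $\|\cdot\|_2$, and let $g(z)=f(X(z))$. For $h>0$ and $0<r<\pi/2$,}
\begin{equation}
\Prob\left[\max g\ge h,\ \omega\{g>0\}\le\tfrac12\sin^{2n}r\right]
\le\frac{\Prob[g(o)>0]}{\sin^{2n}r}\left(\frac{48\,n\,r^2}{h^2}\right)^{2n}.
\label{peak}
\end{equation}

\section{Two correlated states}

We prove Theorem 3 by expanding in multivariate Laguerre polynomials~\cite{BF}. For a
partition $\kappa$ with at most $N$ parts let
\begin{equation}
\Phi_\kappa=\frac{\det[L_{\kappa_j+N-j}(\nu_i)]}{\det[L_{N-j}(\nu_i)]}.
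\end{equation}
By Andr\'eief's identity and the completeness of the $L_m$, these form an orthonormal basis
of the square integrable functions of the spectrum of $W$. The top degree part of
$\Phi_\kappa$ is a nonzero multiple of a Schur polynomial, so $\Phi_\kappa$ is orthogonal to
all symmetric polynomials of degree less than $|\kappa|$. As a function of the real and
imaginary parts of the entries of $X$, it is a polynomial of degree $2|\kappa|$. Averaging
over $X\to UXU'$ shows that it is orthogonal to every polynomial of lower degree. It is
therefore a combination of Hermite polynomials of degree $2|\kappa|$, and Mehler's formula
gives
\begin{equation}
\av{\phi(X)\phi'(Y)}=\sum_\kappa\rho^{2|\kappa|}\av{\phi\,\Phi_\kappa}\av{\phi'\,\Phi_\kappa}
\label{mehler}
\end{equation}
for bounded real functions $\phi,\phi'$ of the singular values.

Let $\phi$ be the indicator of $\nu_1>x$. Define $h_j(x)$ by
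$\sum_jh_j(x)\zeta^j=e^{-x\zeta/(1-\zeta)}$, with $h_j=0$ for $j<0$. The generating function
$\sum_mL_m(\nu)\zeta^m=(1-\zeta)^{-1}e^{-\nu\zeta/(1-\zeta)}$ shows that
$L_m(\nu+x)=\sum_lh_{m-l}(x)L_l(\nu)$. The denominator of $\Phi_\kappa$ is a multiple of the
Vandermonde determinant and is unchanged by a shift. So Eq.~(\ref{shift}) and Andr\'eief's
identity give
\begin{equation}
\av{\phi\,\Phi_\kappa}=e^{-Nx}\av{\Phi_\kappa(\nu+x)}=e^{-Nx}s_\kappa(x),\qquad
s_\kappa(x)=\det[h_{\kappa_j-j+i}(x)].
\end{equation}
By the Cauchy--Binet formula, $\sum_\kappa\rho^{2|\kappa|}s_\kappa(x)s_\kappa(x')$ is the
$N\times N$ Toeplitz determinant with symbol
\[
\exp\left[-\frac{x\rho e^{i\theta}}{1-\rho e^{i\theta}}
-\frac{x'\rho e^{-i\theta}}{1-\rho e^{-i\theta}}\right].
\]
This is Gessel's identity~\cite{Gessel}. A Toeplitz determinant is the Haar average of the
product of its symbol over the eigenangles of $U$. Multiplying by $e^{-N(x+x')}$ gives
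Eq.~(\ref{two}).

\head{Two bounds:} Take $x'=x=u/N$ and $s^2=1-\rho^2$, and let $R_u(s)$ be the probability
(\ref{two}) divided by $e^{-u}$. This is the probability that $F(z)>u$ given $F(o)>u$, when
$|w|=s$. The real number $s_\kappa(x)$ is the Schur function with power sums $p_j=-jx$.
Dropping the restriction on the number of parts and using Cauchy's identity,
\begin{equation}
R_u(s)\le e^{-u}\exp\Big(\sum_{j\ge1}jx^2\rho^{2j}\Big)
=\exp\left(-u+\frac{x^2(1-s^2)}{s^4}\right).
\label{long}
\end{equation}
For small $s$ we use instead
$2\,{\rm Re}\,(1-\rho e^{i\theta})^{-1}=1+P(\theta)$, where the Poisson kernel obeys
$P(\theta)\ge s^2/(s^4+\theta^2)$. Equations (\ref{two}) and (\ref{dpp}) give
\[
R_u(s)=\int\prod_ie^{-xP(\theta_i)}dU\le
\exp\left[-\frac N{2\pi}\int_{-\pi}^\pi\left(1-e^{-xP(\theta)}\right)d\theta\right].
\]
If $s^2\le x\le1$, then $xP(\theta)\ge1/2$ for $|\theta|\le s\sqrt x$, and
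$(1-e^{-1/2})/\pi>1/8$. If $s^2\ge x$, we apply Eq.~(\ref{long}). Together,
\begin{equation}
R_u(s)\le e^{1-u}+e^{-s\sqrt{Nu}/8}\qquad(0<u\le N,\ 0<s\le1).
\label{short}
\end{equation}

\section{A growing number of states}

We now prove Theorem 2. Here $L\to\infty$, and the relative error in Eq.~(\ref{reduce}) is
$O_P(e^{-L})$. It is thus enough to show that, with probability tending to one, $\max F$ lies
between $n(L-\frac34\ln L)$ and $n(L+\frac74\ln L)$.

\head{Lower bound:} Let $u=n(L-\frac34\ln L)$, $x=u/N$ and $\Omega=\omega\{F>u\}$, so that
$\av\Omega=e^{-u}$. Under $\omega$ the variable $v=-\ln|w|^2$ has density $ne^{-nv}$.
Equation (\ref{long}) and $R_u\le1$ give
\[
\frac{\av{\Omega^2}}{\av\Omega^2}\le\int_0^\infty e^{\min(u,\chi(v))}\,ne^{-nv}dv,\qquad
\chi(v)=x^2(e^{2v}-1).
\]
Put $v_1=\ln(N/\sqrt u)-1\ge L-\frac12\ln L-1$. The range $v\ge v_1$ contributes at most
$e^{u-nv_1}\to0$. For large $N$ we have $\chi(v_1)\le e^{-2}u\le nv_1/2$, so by convexity
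$\chi(v)\le nv/2$ on $[0,v_1]$. After substituting $v=t/n$, the integrand on this range is
$e^{\chi(t/n)-t}\le e^{-t/2}$. For fixed $t$,
\[
\chi(t/n)\le2te^{2t}x^2/n\le2te^{2t}L^2e^{-2L}\to0 .
\]
By dominated convergence $\limsup\av{\Omega^2}/\av\Omega^2\le1$. Hence
$\Prob[\max F>u]\ge\av\Omega^2/\av{\Omega^2}\to1$.

\head{Upper bound:} Let $u=n(L+\frac74\ln L)$. For large $N$, $n<u\le N^2$. With $\sigma_i$
the singular values, set
\[
f=\Big(h-\Big[\sum_i\big(\sqrt{u/N}-\sigma_i\big)_+^2\Big]^{1/2}\Big)_+,\qquad
h^2=\frac{n^3}{4Nu^{3/2}},\qquad r^2=\frac{h^2}{48n}=\frac{e^{-L}}{192\,(u/n)^{3/2}} .
\]
The function $f$ is $1$-Lipschitz by the Hoffman--Wielandt inequality, and $g(z)=h$ whenever
$F(z)\ge u$. Lemma 1 and Markov's inequality for $\omega\{g>0\}$ give
\[
\Prob[\max F\ge u]\le3\,\Prob[g(o)>0]\big/\sin^{2n}r .
\]
Every eigenvalue $\xi_i<u-n$ contributes at least $n^2/(4Nu)$ to the sum in $f$. So $f>0$
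forces the number $j$ of such eigenvalues to be less than $n/\sqrt u$. Shifting by $u-n$ and
using Eqs.~(\ref{neg}) and (\ref{kernel}), the probability of exactly $j$ of them is at most
\[
\frac{e^{n-u}}{j!}\left(\int_0^ue^{4\sqrt y+y/N}dy\right)^j\le\frac{e^{n-u}}{j!}\,e^{6j\sqrt u}.
\]
Thus $\Prob[g(o)>0]\le e^{1+7n-u}$, and
\[
\Prob[\max F\ge u]\le\exp\left(n\left[L+\tfrac32\ln L+O(1)\right]-u\right)\to0 .
\]
This proves Theorem 2.

\section{A fixed number of states}

From now on $n$ and $y$ are fixed, and
\begin{equation}
u=n\ln(nN\ln N)+y,\qquad x=u/N,\qquad\ell=(2Nu)^{-1/2}.
\end{equation}
By Eq.~(\ref{reduce}) it suffices to prove Eq.~(\ref{gumbel}) with $\max F$ in place of
$N^3\Lambda$. We follow the sojourn method of Berman, with a size-bias coupling of the kind
used in Poisson approximation~\cite{Berman}. Let $T$ be $\ell^{-2n}$ times the Lebesgue
measure of $\{w:F>u\}$. Then
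\begin{equation}
\av T=\mu_N=\frac{(2\pi Nu)^n}{n!}e^{-u}\to\mu=\frac{(2\pi)^n}{n!}e^{-y}.
\label{mu}
\end{equation}
We shall show that conditioning on $F(o)>u$ adds one convex piece of size $\ell$ to the set
$\{F>u\}$, and leaves the rest almost unchanged.

\head{The shape of a peak:} Let ${\cal A}$ be the space of nonincreasing, nonnegative,
summable sequences, with the metric of the norm $\|\alpha\|_1=\sum_i|\alpha_i|$. Let
$\alpha^N(z)=(1/\xi_1,\ldots,1/\xi_N,0,\ldots)$ be built from $X(z)$, and write
$\alpha^N=\alpha^N(o)$. By Eq.~(\ref{count}),
\begin{equation}
\Prob[\xi_{m+1}<m]\le\frac2{\sqrt m},\qquad
\Big\langle\sum_{i:\,\xi_i\ge m}\frac1{\xi_i}\Big\rangle\le\frac2{\sqrt m}.
\label{tight}
\end{equation}
As $\xi_1$ is exponential, the $\alpha^N$ are tight in ${\cal A}$. We pass to a subsequence
along which they converge in law to some $\alpha^\infty$. This is enough, since the limit
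(\ref{gumbel}) will not depend on the subsequence.

Let $H_1,\ldots,H_{2n}$ be independent infinite Hermitian arrays whose finite corners have
density proportional to $e^{-\Tr H^2/2}$. For $\alpha\in{\cal A}$, independent of them, define
Hilbert--Schmidt operators $(A_a)_{ij}=\sqrt{\alpha_i\alpha_j}\,(H_a)_{ij}$ and the convex set
\begin{equation}
{\cal S}=\Big\{t\in\mathbb R^{2n}:\ 1+\sum_at_aA_a>0\Big\}=\{t:\gamma(t)<1\},
\label{shape}
\end{equation}
where $\gamma(t)$ is the norm of the negative part of $\sum_at_aA_a$. Let $V(\alpha)$ be the
volume of ${\cal S}$, and $V_R(\alpha)$ the volume of its part in $|t|\le R$. Since $\gamma$
is homogeneous, polar coordinates give, for $\eps\le1/2$,
\begin{equation}
{\rm vol}\{|t|\le R:\ |\gamma(t)-1|\le\eps\}\le c_n\,\eps R^{2n},
\label{shell}
\end{equation}
with $c_n$ depending only on $n$. So $V_R$ is uniformly continuous in the operators $A_a$.
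The full volume is continuous in them as a map into $(0,\infty]$. Indeed, if $\gamma>0$ on
the unit sphere then all nearby sets lie in a fixed ball. Otherwise ${\cal S}$ is open,
convex and unbounded, so that $V_R\to\infty$ with $R$. Finally,
$\av{\|A_a(\alpha)-A_a(\alpha')\|_2^2}\le(\|\alpha\|_1+\|\alpha'\|_1)\|\alpha-\alpha'\|_1$.
Hence the laws of $V_R(\alpha)$ and $V(\alpha)$ depend continuously on $\alpha$.
We write $V=V(\alpha^\infty)$.

\head{The conditioned field:} Multiplying all the $G_j$ on the left and right by the same
unitaries does not change $F$. We may therefore take
$G_0=W^{1/2}={\rm diag}(\sqrt{\nu_1},\ldots,\sqrt{\nu_N})$, with $G_1,\ldots,G_n$ Ginibre and
independent of it. Let $\tilde G_1,\ldots,\tilde G_n$ be further independent Ginibre matrices
and $M=\lceil N^{1/8}\rceil$. Put $G_0'=(W+x)^{1/2}$. For $j\ge1$ let $G_j'$ agree with
$\tilde G_j$ in the upper left $M\times M$ block and with $G_j$ elsewhere. By
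Eq.~(\ref{shift}), the field $F'$ built from the $G_j'$ has the law of $F$ conditioned on
$F(o)>u$. If $T'$ is the corresponding volume, invariance under $U(n+1)$ gives, for $\theta>0$,
\begin{equation}
\av{Te^{-\theta T}}=\mu_N\av{e^{-\theta T'}}.
\label{palm}
\end{equation}
We take the $N\times N$ corners of the $H_a$ to be
\begin{equation}
H_{2j-1}=(\tilde G_j+\tilde G_j^\dg)/\sqrt2,\qquad H_{2j}=i(\tilde G_j-\tilde G_j^\dg)/\sqrt2,
\label{H}
\end{equation}
so that the $H_a$ are independent of $G_0,\ldots,G_n$.

Fix $R>0$ and $0<\delta<1$. Split $T$ and $T'$ into the contributions of the near region
$|w|\le R\ell$, the far region $|w|\ge\delta$, and the middle region between them.
Equation (\ref{short}) gives
\begin{equation}
\av{T'_{\rm mid}}\le e\mu_N\delta^{2n}+\int_{|t|>R}e^{-|t|/12}dt,
\qquad\mbox{while}\qquad\av{T-T_{\rm far}}=\mu_N\delta^{2n}.
\label{mid}
\end{equation}
The next three lemmas are proved in Appendix B.

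\head{Lemma 2:} {\it $T'_{\rm near}-V_R(\alpha^N)\to0$ in probability.}

\head{Lemma 3:} {\it $T'_{\rm far}-T_{\rm far}\to0$ in probability.}

\head{Lemma 4:} {\it If $\phi$ is bounded and continuous on ${\cal A}$, the variance of
$\bar\phi=\int\phi(\alpha^N(z))\,d\omega(z)$ tends to zero.}

\head{The law of the volume:} Let $\phi(\alpha)$ be the average of $e^{-\theta V_R(\alpha)}$
over the $H_a$. Invariance under $U(n+1)$ and Lemma 4 give
\[
\av{e^{-\theta V_R(\alpha^N)-\theta T}}=\av{\phi(\alpha^N)e^{-\theta T}}
=\av{\bar\phi\,e^{-\theta T}}=\av{\phi(\alpha^\infty)}\av{e^{-\theta T}}+o(1).
\]
By Lemmas 2 and 3, the left side differs from $\langle e^{-\theta T'}\rangle$ by at most
$\theta$ times the sum of the two quantities in Eq.~(\ref{mid}), plus $o(1)$. Let
$N\to\infty$, and then $R\to\infty$ and $\delta\to0$. For
$\varphi_N(\theta)=\av{e^{-\theta T}}$, Eq.~(\ref{palm}) becomes
$\varphi_N'(\theta)+\mu\av{e^{-\theta V}}\varphi_N(\theta)\to0$. This expression is uniformly
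bounded and $\varphi_N(0)=1$, so we may integrate:
\begin{equation}
\av{e^{-\theta T}}\to\exp\left(-\mu\av{\frac{1-e^{-\theta V}}V}\right).
\label{laplace}
\end{equation}

\head{From the volume to the maximum:} For $\eta>0$ we have
$\Prob[T=0]\le\varphi_N(\theta)\le\Prob[T\le\eta]+e^{-\theta\eta}$. Letting $\theta\to\infty$
in Eq.~(\ref{laplace}) gives
\[
\limsup\Prob[\max F\le u]\le e^{-\mu\av{1/V}}\le\liminf\Prob[T\le\eta].
\]
Fix $\eps>0$. Apply Lemma 1 with $f=(\smin-\sqrt x)_+$, $h=\eps\ell/2$ and
$\sin^{2n}r=2\eta\,n!\,\ell^{2n}/\pi^n$. For large $N$, $F(z)>u+\eps$ implies $g(z)\ge h$, so
\[
\limsup\Prob[\max F>u+\eps,\ T\le\eta]\le c_n'\,\mu\,\eta\,\eps^{-4n}.
\]
Letting $\eta\to0$ we obtain
\begin{equation}
\limsup\Prob[\max F\le u]\le e^{-\mu\av{1/V}}\le\liminf\Prob[\max F\le u+\eps].
\label{sandwich}
\end{equation}
The next section shows that
\begin{equation}
\av{1/V}=\frac{(2n)!}{(2\pi)^n\,n!}\,b_{2n}.
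\label{harm}
\end{equation}
By Eq.~(\ref{mu}) this means $\mu\av{1/V}=C_ne^{-y}$. Since Eq.~(\ref{sandwich}) holds for
every $y$ and $\eps$, Theorem 1 follows.

\section{The constants}

We compute $\av{1/V}$ from the geometry of the set ${\cal D}$ of $N\times N$ density matrices,
a convex body of dimension $d=N^2-1$. Intrinsic volumes play a similar role in the Gaussian
kinematic formula~\cite{AT}, and those of the positive semidefinite cone are studied in
Ref.~\cite{AB}. We need two classical formulas for the intrinsic volumes ${\cal V}_j$ of a
convex body $Q\subset\mathbb R^d$~\cite{Schneider}. With $v_j$ the volume of the unit
$j$-ball, Kubota's formula says that the projection of $Q$ on a random subspace of codimension
$p$ has mean volume $v_pv_{d-p}{\cal V}_{d-p}(Q)/[\binom dpv_d]$. Hadwiger's form of Steiner's
formula reads
\begin{equation}
\int_{\mathbb R^d}e^{-{\rm dist}(q,Q)^2/r^2}dq=\sum_{p=0}^d\pi^{p/2}r^p\,{\cal V}_{d-p}(Q).
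\label{wills}
\end{equation}

\head{An exact formula at finite $N$:} Let $H_a^0$ be the traceless part of the $N\times N$
corner of $H_a$, and let $V_N$ be the volume of $\{t:\Xi+\sum_at_aH_a^0>0\}$. Removing the
trace changes $A_a$ by $O_P(N^{-1/2})$, so $V_N\to V$ in law. The law of the $H_a^0$ is
unitarily invariant, so we may take $\Xi$ to be the full matrix $NGG^\dg$. Given
$\tau=\Tr\Xi$, it is uniform in $Q=\tau{\cal D}$.

Put $p=2n$ and suppose $p<d$. Let ${\cal L}$ be the span of the $H_a^0$, and $\Delta$ the
volume of the parallelepiped that they generate. By Fubini's theorem, the mean of $1/V_N$
over $Q$ is $\Delta/{\cal V}_d(Q)$ times the volume of the projection of $Q$ along
${\cal L}$. The subspace ${\cal L}$ is uniform and independent of $\Delta$, and
$\av\Delta=2^{p/2}\Gamma(\frac{d+1}2)/\Gamma(\frac{d-p+1}2)$. The duplication formula gives
$\av\Delta v_{d-p}/v_d=(2\pi)^{-p/2}d!/(d-p)!$. Kubota's formula then yields
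\begin{equation}
\av{1/V_N}=\frac{(2n)!}{(2\pi)^n\,n!}\,b_{2n,N},\qquad
b_{p,N}=\pi^{p/2}\av{\tau^{-p}}\frac{{\cal V}_{d-p}({\cal D})}{{\cal V}_d({\cal D})}.
\label{finite}
\end{equation}

\head{The limit of $b_{p,N}$:} Applying Eq.~(\ref{wills}) in each hyperplane of fixed trace,
\begin{equation}
\sum_{p=0}^db_{p,N}\,r^p=\int_{\Tr\Xi>0}
e^{-{\rm dist}(\Xi,(\Tr\Xi){\cal D})^2/r^2}\,d\mm .
\label{gen}
\end{equation}
We compare this with $\int e^{-\|\Xi_-\|_2^2/r^2}d\mm$, where $\Xi_-\ge0$ is the negative part
of $\Xi$. The distance in Eq.~(\ref{gen}) is at least $\|\Xi_-\|_2$. So the region
$\xi_1\le-c$ contributes at most $\int_c^\infty e^{v-v^2/r^2}dv$ to either integral.

On the region $\xi_1>-c$, the measure $\mm$ is $e^c$ times the law of $NGG^\dg-c$. Under this
law, Eq.~(\ref{count}) shows that $\Tr\Xi_-=O_P(1)$ and that, with probability tending to one,
at least $N/2$ eigenvalues exceed $1$. Raise the negative eigenvalues to zero, and restore the
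trace by lowering all those above $1$ equally. With probability tending to one the trace is
positive and the result lies in $(\Tr\Xi){\cal D}$. Its squared distance from $\Xi$ is at most
$\|\Xi_-\|_2^2+2(\Tr\Xi_-)^2/N$. Letting $N\to\infty$ and then $c\to\infty$, we see that the
two integrals differ by $o(1)$.

By Eqs.~(\ref{neg}) and (\ref{kernel}) and dominated convergence, for every $r>0$,
\begin{equation}
\sum_pb_{p,N}\,r^p\to1+\sum_{j\ge1}\frac1{j!}\int_{[0,\infty)^j}
\det[K(y_a,y_b)]\prod_{a\le j}e^{-y_a^2/r^2}dy_a=1+\sum_{p\ge1}b_p\,r^p .
\label{fred}
\end{equation}
For the last equality, expand the determinant by the Cauchy--Binet formula, and integrate by
Andr\'eief's identity using
$\int_0^\infty y^me^{-y^2/r^2}dy=\frac12\Gamma(\frac{m+1}2)r^{m+1}$. Termwise integration is
allowed because Cauchy determinants, and generalized Vandermonde determinants at increasing
positive points, are positive. The polynomials on the left have nonnegative coefficients, so
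they are locally uniformly bounded in the complex plane. Vitali's theorem gives
$b_{p,N}\to b_p$.

Separating the terms with $|I|=1$ and $|I|=2$ in Eq.~(\ref{bp}), one finds
\[
b_2=\frac12,\qquad b_4=\frac5{72}+\frac{\pi-2}{96},\qquad
b_6=\frac7{2400}+\frac{2+3\pi}{2880},
\]
which gives Eq.~(\ref{values}).

\head{Uniform integrability:} To deduce Eq.~(\ref{harm}) it remains to show that the $1/V_N$
are uniformly integrable. The set defining $V_N$ contains the ball of radius
$(\sum_a\|\Xi^{-1/2}H_a^0\Xi^{-1/2}\|_2^2)^{-1/2}$. So the second moment of $1/V_N$, given
$\Xi$, is at most a constant times $(\Tr\Xi^{-1})^{4n}$. On the event $\xi_1>\eps$ we have
$\Tr\Xi^{-1}\le2{\cal N}_{\eps/N}/\eps$, whose moments are bounded in $N$. Thus $1/V_N$ is
bounded in $L^2$ on this event.

For the event $\xi_1\le\eps$, fix the $H_a^0$ and write $\Xi=\Xi_\perp+\sum_at_aH_a^0$ with
$\Xi_\perp$ orthogonal to ${\cal L}$. The density of $\mm$ does not depend on $t$, so
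$\mm=\mm_\perp(d\Xi_\perp)\,dt$. Let $\beta(\Xi_\perp)$ be the maximum of $\xi_1$ over $t$.
The conditional mean of $1/V_N$ is $\mm_\perp[\beta>0]$, and the shift gives
$\mm_\perp[\beta>v]=e^{-v}\mm_\perp[\beta>0]$. Since $\xi_1$ is concave in $t$, the set
$\{t:\xi_1>\eps\}$ fills a fraction at least $(1-\eps/\beta)_+^{2n}$ of $\{t:\xi_1>0\}$.
Therefore
\[
\av{V_N^{-1}\,{\bf 1}_{\xi_1\le\eps}}\le\av{1/V_N}\int_0^\infty\min(1,2n\eps/v)\,e^{-v}dv .
\]
This tends to zero with $\eps$, uniformly in large $N$, because $\av{1/V_N}$ converges.
Equation (\ref{harm}) and Theorem 1 are proved.

\section{Conclusion}

For complex states and subsystems of equal dimension, we have found how far superposition can
raise the minimum eigenvalue. As long as $n=o(N^2)$, the best probability of conversion to a
maximally entangled state is asymptotically $(n/N^2)\ln(N/\sqrt n)$, against a mean of $1/N^2$
for a single state. For fixed $n$ the fluctuations follow a Gumbel law.

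In extreme value theory, $\av{1/V}$ plays the part of a Pickands constant~\cite{Pickands}, and
such constants are seldom known in closed form. Here it can be computed because the peaks are
convex in the limit, and because the shift of Ref.~\cite{MBL} carries the Laguerre weight past
the hard edge. Since $\av{\tau^{-p}}\sim N^{-3p}$, the same computation shows that the set of
density matrices satisfies
${\cal V}_{d-p}({\cal D})/{\cal V}_d({\cal D})\sim\pi^{-p/2}b_pN^{3p}$ for each fixed $p$.

Our proofs do not cover real states or unequal dimensions, where Eq.~(\ref{shift}) fails, or
$n$ proportional to $N^2$. We also expect, but have not proved, that the share of $b_{2n}$
coming from $|I|=j$ is the limiting probability that the optimal state has a $j$-fold
degenerate minimum eigenvalue.

\appendix
\section{Proof of Lemma 1}

We use the usual proof of Morrey's inequality. Let $D=\int|\nabla g|^{4n}d\omega$, and let
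$\cal B$ be the ball of radius $r$ about a point $z$. The polar volume density at radius
$\varrho$ is proportional to $\sin^{2n-1}\varrho\cos\varrho$. So the contraction of $\cal B$
towards $z$ by a factor $v\le1$ has Jacobian at least $v^{2n}$. Integrating along geodesics
and applying H\"older's inequality,
\[
\frac1{\omega({\cal B})}\int_{\cal B}|g-g(z)|\,d\omega\le
r\int_0^1\left(\frac{D}{v^{2n}\omega({\cal B})}\right)^{1/4n}dv
=2r\left(\frac D{\omega({\cal B})}\right)^{1/4n}.
\]
On the event in Eq.~(\ref{peak}), choose $z$ with $g(z)\ge h$. Then $g$ vanishes on at least
half of $\cal B$, so the left side is at least $h/2$. Hence $D\ge(h/4r)^{4n}\sin^{2n}r$.

Almost surely $f$ is differentiable at $G_0$, with $\|\nabla f\|_2\le1$, and with
$\nabla f=0$ if $f(G_0)=0$. Given $G_0$, the quantity
$|\nabla g(o)|^2=\sum_{j\ge1}|\Tr(\nabla f)^\dg G_j|^2$ is $\|\nabla f\|_2^2$ times a sum of $n$
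independent standard exponential variables. The moment of order $2n$ of this sum is
$n(n+1)\cdots(3n-1)\le(3n)^{2n}$. By invariance, $\av D\le(3n)^{2n}\Prob[g(o)>0]$, and
Markov's inequality gives Eq.~(\ref{peak}).

\section{Proofs of Lemmas 2, 3 and 4}

\head{Lemma 2:} Fix $t\in\mathbb R^{2n}$ and let $w_j=\ell(t_{2j-1}+it_{2j})$. At this point
the conditioned matrix is $X=S+E$, where $S=\sqrt{1-|w|^2}\,(W+x)^{1/2}$ and
$E=\sum_jw_jG_j'$. The matrix $E$ is $|w|$ times a Ginibre matrix independent of $W$. Put
$a=\sqrt x$ and $B=(S+a)^{-1}$. If $\|B^{1/2}EB^{1/2}\|<1$, then $X+a$ is invertible, and
\[
C=(X+a)^{-1}=B-B\hat EB,\qquad\hat E=\sum_{j\ge0}(-1)^jE(BE)^j .
\]
Multiplying out,
\[
C(XX^\dg-x)C^\dg=1-a(C+C^\dg)=B\left[S^2-x+a(\hat E+\hat E^\dg)\right]B .
\]
So $F'>u$ at this point exactly when
\begin{equation}
W^{-1/2}\left[S^2-x+a(\hat E+\hat E^\dg)\right]W^{-1/2}>0 .
\label{cayley}
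\end{equation}

We claim that the matrix in Eq.~(\ref{cayley}) is $1+\sum_bt_bA_b$ up to an error whose norm
tends to zero in probability. Note that $u$ is of order $\ln N$, that $|w|^2=O(1/Nu)$, and
that $B\le2(W+x)^{-1/2}$. We have
\[
\Tr W^{-1}=O_P(N),\qquad\Tr B^2=O_P(N/\sqrt u),\qquad\Tr B=O_P(u\sqrt N).
\]
The first bound is the tightness of $\alpha^N$, and the second is Eq.~(\ref{count}). For the
third, write $(W+x)^{-1/2}=\frac2\pi\int_0^\infty(W+x+\eta^2)^{-1}d\eta$, and bound the mean
trace of the integrand by the smaller of $\sqrt{N/(x+\eta^2)}$ and $N/\eta^2$. We now treat the
terms in turn.

(i) $W^{-1/2}(S^2-x)W^{-1/2}=1-|w|^2-|w|^2xW^{-1}=1+O_P(1/N)$.

(ii) Since $\sqrt2\,a\ell=1/N$, the term $j=0$ of $\hat E$ would give exactly $\sum_bt_bA_b$ if
each $G_j'$ were replaced by $\tilde G_j$. These agree on the $M\times M$ block. Given $W$, the
squared Hilbert--Schmidt norm of the difference thus has mean at most
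$4|t|^2\|\alpha^N\|_1\sum_{i>M}\alpha_i^N$. This tends to zero in probability by
Eq.~(\ref{tight}).

(iii) A polynomial $\sum c_{i_1\ldots i_m}g_{i_1}\cdots g_{i_m}$ in standard complex Gaussians,
without conjugates, has mean square modulus at most $m!\sum|c_{i_1\ldots i_m}|^2$. Hence, given
$W$, the mean of $\|aW^{-1/2}E(BE)^jW^{-1/2}\|_2^2$ is at most
\[
(j+1)!\;x|w|^2(\Tr W^{-1})^2\,(|w|^2\Tr B^2)^j=O_P(u^{-3j/2}).
\]
This disposes of $1\le j\le5$.

(iv) Given $W$, the sum of the fourth powers of the singular values of $B^{1/2}EB^{1/2}$ has
mean $2|w|^4(\Tr B)^2\Tr B^2=O_P(u^{-1/2})$, by Wick's theorem. So
$\|B^{1/2}EB^{1/2}\|=O_P(u^{-1/8})$, which also justifies the series for $\hat E$. The squared
Hilbert--Schmidt norms of $W^{-1/2}EB^{1/2}$ and $B^{1/2}EW^{-1/2}$ have conditional mean
$|w|^2\Tr W^{-1}\Tr B=O_P(\sqrt u/a)$. The terms with $j\ge6$ therefore have total norm
$O_P(u^{1/2-5/8})$.

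This proves the claim. For each fixed $t$ and $0<\eps\le1/2$, it follows that the probability
that $|\gamma(t)-1|>\eps$ and that the statements $F'>u$ and $t\in{\cal S}$ disagree tends to
zero. Integrating over $|t|\le R$ and using Eq.~(\ref{shell}) proves Lemma 2.

\head{Lemma 3:} Write $X'(z)-X(z)=E_1+E_2$, where $E_1$ is supported on the $M\times M$ block
and $E_2$ is the rest, which is diagonal. Uniformly in $z$ we have $\|E_1\|=O_P(\sqrt M)$ and
$\|E_2\|\le x/\sqrt{\nu_{M+1}}$. By Eq.~(\ref{tight}), the event ${\cal E}$ that
\[
\|E_1\|\le M\quad\mbox{and}\quad\|E_2\|\le u/\sqrt{NM}\qquad\mbox{for all $z$}
\]
has probability tending to one.

Fix $z$ with $s=|w|\ge\delta$ and put $Y=X(z)$. We first show that the singular vectors of $Y$
with small singular values have little weight on the block, by the Schur complement method of
Ref.~\cite{ESY}. Let $q$ be column $b$ of $Y$, and let $\hat Y$ consist of the other columns.
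Then
\[
\left[(Y^\dg Y+\eta^2)^{-1}\right]_{bb}=\frac1{\eta^2+Q_\eta},\qquad
Q_\eta=\eta^2\,q^\dg(\hat Y\hat Y^\dg+\eta^2)^{-1}q .
\]
Given $W$ and $\hat Y$, the vector $q$ is Gaussian with covariance $s^2$ times the identity.
Whatever its mean, the conditional average of $e^{-Q_\eta/s^2}$ is at most
$\prod_i(1+g_i)^{-1}\le\prod_i(1-g_i/2)$, where $g_i\in[0,1]$ are the eigenvalues of
$\eta^2(\hat Y\hat Y^\dg+\eta^2)^{-1}$. Now $\hat Y\hat Y^\dg\le YY^\dg$, and the singular
values of $Y$ are distributed as those of a Ginibre matrix. So Eqs.~(\ref{dpp}) and
(\ref{count}) give $\langle e^{-Q_\eta/s^2}\rangle\le e^{-\eta\sqrt N/5}$ for
$1/N\le\eta^2\le N$, and hence
\[
\Prob\left[Q_\eta\le\delta^2\eta\sqrt N/10\right]\le e^{-\eta\sqrt N/10}.
\]
Apply this to all $b\le M$, to all $\eta_i=2^iM/\sqrt N\le\sqrt N$ with $i\ge0$, and to rows as
well as columns. The total failure probability is smaller than any power of $1/N$. For
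$\sigma\ge0$ we have the elementary bound
\[
(\sigma^2+\eta_0^2)^{-1/2}\le N^{-1/2}+4\sum_i\frac{\eta_i}{\sigma^2+\eta_i^2}.
\]
Outside the failure event, the first $M$ diagonal entries of $(Y^\dg Y+\eta_0^2)^{-1/2}$ and of
$(YY^\dg+\eta_0^2)^{-1/2}$ are therefore $O(N^{-1/2}\ln N)$, with a constant depending only on
$\delta$.

Let ${\cal Y}=\left(\begin{smallmatrix}0&Y\\Y^\dg&0\end{smallmatrix}\right)$, whose
$(N+1)$-th smallest eigenvalue is $\smin(Y)$. Let $\Pi$ project on the first $M$ coordinates of
each half, and put $\Theta=({\cal Y}^2+\eta_0^2)^{1/2}$. Since
$\|\Theta^{-1/2}\Pi\Theta^{-1/2}\|\le\Tr\Pi\Theta^{-1}$, we have $M\Pi\le\eps_N\Theta$ with a
deterministic $\eps_N=O(M^2N^{-1/2}\ln N)$. On ${\cal E}$, the Hermitian matrix built in the
same way from $Y+E_1$ thus lies between ${\cal Y}-\eps_N\Theta$ and ${\cal Y}+\eps_N\Theta$.
For $\eps_N<1$ both are increasing functions of ${\cal Y}$. The min-max principle, together
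with the bound on $E_2$, now gives
\[
\left|\sqrt{F'(z)}-\sqrt{F(z)}\right|\le\eps_N\left(\sqrt{F(z)}+M\right)+u/\sqrt M .
\]
If exactly one of $F(z)$ and $F'(z)$ exceeds $u$, it follows that $|F(z)-u|\le N^{-1/20}$ for
large $N$. By Eq.~(\ref{shift}) this has probability $O(N^{-1/20}e^{-u})$. All the estimates
are uniform in $|w|\ge\delta$, and $\ell^{-2n}e^{-u}$ is bounded. Hence
$\av{{\bf 1}_{\cal E}|T'_{\rm far}-T_{\rm far}|}\to0$, which proves Lemma 3.

\head{Lemma 4:} By Eq.~(\ref{mehler}) and $\int|z_0|^{2m}d\omega=1/\binom{m+n}n$,
\[
{\rm Var}\,\bar\phi=\sum_{\kappa\ne\emptyset}\av{\phi(\alpha^N)\Phi_\kappa}^2\Big/\binom{|\kappa|+n}n .
\]
The squared coefficients sum to at most $\sup\phi^2$. So it suffices to show that
$\av{\phi(\alpha^N)\Phi_\kappa}\to0$ for each fixed $\kappa\ne\emptyset$.

Suppose first that $\phi(\alpha)=\exp[-\sum_if(\alpha_i)]$, with $f\ge0$ continuous and
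compactly supported in $(0,\infty)$. By Andr\'eief's identity the coefficient is the
determinant with entries
\[
\int_0^\infty L_{\kappa_j+N-j}(\nu)\,L_{N-i}(\nu)\,e^{-f(1/N\nu)}e^{-\nu}d\nu
=\delta_{\kappa_j-j,\,-i}+O(1/N).
\]
The error is uniform, because $|L_m(\nu)|\le e^{\nu/2}$~\cite{Szego} and $f(1/N\nu)$ vanishes
outside an interval of length $O(1/N)$. Since $\kappa_1\ge1$, the row $j=1$ contains no
Kronecker term and has norm $O(N^{-1/2})$. Every other row has squared norm at most
$1+O(1/N)$. By Hadamard's inequality the determinant is $O(N^{-1/2})$.

For general $\phi$, consider the signed measures
$\av{\Phi_\kappa{\bf 1}_{\alpha^N\in\,\cdot}}$ on ${\cal A}$. By the Cauchy--Schwarz inequality
they are bounded and uniformly tight. Any weak limit of them has zero Laplace functional, by
the case just treated, and so is zero. This proves Lemma 4.

\end{document}
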